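\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Sharp Ellipticity Threshold for $W_p$-Lipschitz McKean--Vlasov Control with Vanishing Observation Intensities}
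\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong and Yang proved well-posedness, differentiability and a maximum principle for partially observed McKean--Vlasov systems whose counting intensities may vanish. Their dynamics are Lipschitz in the law for $W_1$. We study how far this can be relaxed to $W_p$, $p>1$, for uniformly elliptic diffusions with bounded intensities and a compact control set. The answer depends on the ellipticity ratio $r$ of the diffusion matrix. Every such system is well posed if and only if $r\le p/(p-1)$. Above this value a silent channel can activate itself, producing a continuum of solutions. For bounded drifts, and coefficients that agree to first order along the baseline law with coefficients of the Xiong--Yang class, the maximum principle holds in general if and only if $r\le p/(p-1)$. Total-variation differentiability of the physical probability then holds in general if and only if $r<p/(p-1)$. When the intensities are bounded away from zero, no restriction on $r$ is needed.
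\end{abstract}

\section{Introduction}

A controller who observes a counting process can react strongly to a rare arrival. If a silent channel is opened at rate $\varepsilon$, a fraction of order $\varepsilon$ of the population may then move a distance of order one. The state distribution moves by $O(\varepsilon)$ in the Wasserstein distance $W_1$, but possibly by $\varepsilon^{1/p}$ in $W_p$. When that distribution feeds back into the intensity or the cost, the choice of distance matters.

\citet{XYa} obtain a maximum principle for counting observations with uniformly positive intensities. \citet{XYb} allow the intensities to vanish and to depend on the physical law of the state. They prove well-posedness, a one-sided total-variation derivative of the physical probability, and a maximum principle. Their dynamics are $W_1$-Lipschitz in the law, as in the theory of nonlinear jump processes of \citet{Graham}. For Brownian observations, \citet{FPR} use a Lipschitz condition on densities instead. The usual hypotheses of McKean--Vlasov control are $W_2$-Lipschitz continuity and Lions differentiability \citep{CD}. It is natural to ask whether the results for vanishing intensities survive under such hypotheses, at least when the state noise is nondegenerate.

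Several mechanisms of non-uniqueness are known for McKean--Vlasov equations. Recently, \citet{BNP} gave examples with H\"older diffusion coefficients, and \citet{ElJ} found a threshold in the index of a stable noise with law-dependent amplitude. In those examples the noise vanishes along one solution. In ours it is uniformly elliptic, and all coefficients are Lipschitz.

A static counterpart of our threshold occurs for Gaussian-smoothed empirical measures. Their Wasserstein rate of convergence depends on the ratio of the subgaussian constant to the smoothing level \citep{GGNP,NGK}, and \citet{BJPR} locate the transition for $W_2$. The common source is that the density of $N(0,r)$ with respect to $N(0,1)$ has a finite $p$th moment exactly when $r<p/(p-1)$. As in part of that literature, we use the comparison of $W_p$ with a negative Sobolev norm \citep{DNS,Peyre,Ledoux}.

In this paper we take the model of \citet{XYb} without state jumps and with a compact control set. The drift, the diffusion coefficient and the bounded intensities may all depend on the state, its law and the control, in any dimension. We assume Lipschitz continuity for $W_p$ and $a_-I\le\sigma\sigma^\top\le a_+I$, and we write
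\[
r=\frac{a_+}{a_-},\qquad q=\frac p{p-1}.
\]

Theorem~\ref{thm:unique} gives well-posedness when $r\le q$, which for $W_2$ means $a_+\le2a_-$. Theorems~\ref{thm:diff} and~\ref{thm:SMP} concern bounded drifts and coefficients that agree to first order along the baseline law with coefficients allowed by \citet{XYb}. They give differentiability when $r<q$ and the maximum principle when $r\le q$. If the intensities are bounded away from zero, all three theorems hold for every $r$ and without a bound on the drift. The threshold is therefore caused by vanishing intensities.

The delicate case is $r=q$, where the law need not depend on the intensity in a Lipschitz way. We split a change of likelihood into an early and a late part. The late part is Lipschitz because of the noise that precedes it. The early part is H\"older with exponent close to one, and an iteration over dyadic time scales removes it.

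One-dimensional examples show that none of the conditions on $r$ can be relaxed. For each $r>q$, Theorem~\ref{thm:nonunique} gives a continuum of solutions, and Theorem~\ref{thm:fail} gives an optimal control that violates the maximum principle. Both occur with bounded, continuous Lions derivatives. At $r=q$, Proposition~\ref{prop:critical} shows that the total-variation derivative may fail to exist, although uniqueness and the maximum principle hold.

Section~\ref{sec:model} sets up the model and proves well-posedness. Section~\ref{sec:var} treats stability and differentiability, and Section~\ref{sec:smp} the maximum principle. The examples are in Section~\ref{sec:ex}.

\section{Model and well-posedness}\label{sec:model}

\subsection{Preliminaries}

Fix $T>0$ and $1<p<\infty$. Under a reference probability $\QQ$, let $W$ be a $d_W$-dimensional Brownian motion and let $Y_1,\dots,Y_n$ be Poisson processes of rate $c\ge1$, all independent. Let $(\cF_t)$ be their augmented filtration, and put $\wt Y_k(t)=Y_k(t)-ct$. The set $\Uad$ consists of the processes that are predictable for the filtration of $Y$ and take values in a fixed nonempty compact convex subset $U$ of a Euclidean space.

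We write $\EE$ and $\|\cdot\|_m$ for the expectation and the $L^m$ norm under $\QQ$, and $\|Z\|_{\cS^m}=\|\sup_t|Z_t|\|_m$. The measure $A\mapsto\EE[w\ind_A(\xi)]$ is denoted by $\EE[w\delta_\xi]$. The Gaussian law with mean $z$ and covariance $aI$, and also its density, is denoted by $\gamma_{z,a}$, and $\gamma_a=\gamma_{0,a}$.

For $u\in\Uad$, the system is
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
\mathrm dX_t&=b(t,X_t,\mu_t,u_t)\dd t+\sigma(t,X_t,\mu_t,u_t)\dd W_t,& X_0&=x_0\in\R^d,\\
\mathrm dM_t&=M_{t-}\sum_{k=1}^n\Big(\frac{\lambda_k(t,X_t,\mu_t,u_t)}c-1\Big)\dd\wt Y_k(t),& M_0&=1,\\
\mu_t&=\EE[M_t\delta_{X_t}].
\end{aligned}\right.
\end{equation}
A solution is a strong solution with $\mu\in C([0,T];\cP_p(\R^d))$. Its physical probability is $\PP^u=M_T\QQ$. Under $\PP^u$, the process $Y_k$ has intensity $\lambda_k$ and $X_t$ has law $\mu_t$. The cost to be minimized is
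\[
J(u)=\EE\Big[M_T\Phi(X_T,\mu_T)+\int_0^TM_tf(t,X_t,\mu_t,u_t)\dd t\Big].
\]

\begin{assumption}\label{ass:main}
All coefficients are Borel measurable.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The functions $b,\sigma,\lambda_k$ are $L$-Lipschitz in $(x,\mu,u)\in\R^d\times\cP_p(\R^d)\times U$, with the distance $W_p$ on measures. Moreover, $|b(t,0,\delta_0,u)|\le L$ and $0\le\lambda_k\le c$.
\item There are constants $0<a_-\le a_+$ such that $a_-I\le\sigma\sigma^\top\le a_+I$.
\item The costs satisfy $|f|+|\Phi|\le L(1+|x|^2+\langle\mu,|\cdot|^2\rangle)$ for $\mu\in\cP_{2p}(\R^d)$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. Constants $C$ may change from line to line. They depend on the data of the model, but not on the control, the solution, or parameters whose effect is displayed.

Given $u$ and any flow $\mu\in C([0,T];\cP_p)$, the first two equations of \eqref{eq:system} have a unique solution $(X,M)$. With $\lambda_k(\tau)=\lambda_k(\tau,X_\tau,\mu_\tau,u_\tau)$, set
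\begin{equation}\label{eq:product}
M_{s,t}=\exp\Big\{\sum_k\int_s^t(c-\lambda_k(\tau))\dd\tau\Big\}
\prod_k\prod_{\substack{s<\tau\le t\\ \Delta Y_k(\tau)=1}}\frac{\lambda_k(\tau)}c .
\end{equation}
This solves the likelihood equation started from $1$ at time $s$. As in \citet[Lemma~2.4]{XYb}, it is bounded and hence a martingale. Thus $M_t=M_sM_{s,t}$ and
\begin{equation}\label{eq:M}
0\le M_{s,t}\le C_M:=e^{ncT},\qquad \EE[M_{s,t}\mid\cF_s]=1,\qquad M_{s,t}\ge1\ \text{ on }\{Y_t=Y_s\}.
\end{equation}
For weights $w,\wh w\in[0,C_M]$ of mean one, Kantorovich--Rubinstein duality gives
\begin{equation}\label{eq:W1}
W_1\big(\EE[w\delta_\xi],\EE[\wh w\delta_{\wh\xi}]\big)\le\|\xi\|_2\|w-\wh w\|_2+C_M\|\xi-\wh\xi\|_2 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $m\ge2p$. For two inputs $(u,\mu)$ and $(\wh u,\wh\mu)$, and $s\le t$,
\begin{equation}\label{eq:basic}
\EE|X_t-\wh X_t|^m+\EE|M_{s,t}-\wh M_{s,t}|^m
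\le C_m\int_0^t\big(W_p(\mu_\tau,\wh\mu_\tau)^m+\EE|u_\tau-\wh u_\tau|^m\big)\dd\tau .
\end{equation}
For each $u\in\Uad$, the system \eqref{eq:system} has a solution, and every solution satisfies $\|X\|_{\cS^m}\le C_m$.
\end{lemma}

\begin{proof}
The integrands in the equation for $M_{s,\cdot}-\wh M_{s,\cdot}$ are bounded by $|M_{s,\tau-}-\wh M_{s,\tau-}|+C|\lambda_k(\tau)-\wh\lambda_k(\tau)|$. The moment inequalities for Brownian and Poisson integrals and Gronwall's lemma therefore give \eqref{eq:basic}. They also give
\[
\EE\sup_{\tau\le t}|X_\tau|^m\le C_m\Big(1+\int_0^tW_p(\mu_\tau,\delta_0)^m\dd\tau\Big).
\]
For a solution we have $W_p(\mu_\tau,\delta_0)^m\le C_M\EE|X_\tau|^m$, and the moment bound follows.

Let $\Gamma(\mu)_t=\EE[M_t\delta_{X_t}]$. By the last display, there is $A$ such that $\Gamma$ preserves the condition $\langle\mu_t,|\cdot|^{2p}\rangle\le Ae^{At}$, $t\le T$. For such flows, \eqref{eq:W1} gives $W_1(\Gamma(\mu)_t,\Gamma(\mu)_s)\le A'|t-s|^{1/2}$. The flows satisfying both bounds form a convex set that is compact for the uniform $W_1$ distance. On this set, uniform convergence in $W_1$ and in $W_p$ are equivalent. Hence $\Gamma$ is continuous there, by \eqref{eq:W1} and \eqref{eq:basic}, and Schauder's theorem provides a fixed point.
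\end{proof}

\subsection{Gaussian bounds}

We center the state along the flow $\theta_{s,t}$ of a deterministic $L_0$-Lipschitz vector field $b^\circ$. In general we take $b^\circ(t,x)=b(t,x,\delta_0,u_0)$ for a fixed $u_0\in U$, and $L_0=L$. When $b$ is bounded we may take $b^\circ=0$ and $L_0=0$. In either case, $|b(t,x,\mu_t,u)-b^\circ(t,x)|\le B_0$ along every solution, for a constant $B_0$.

Fix a solution. Conditionally on $Y$, the control is a deterministic function of time and $X$ is a Markov diffusion. Let $\mathsf p(s,x;t,y)$ be its transition density. \citet[Theorem~1.2(i) and Remark~1.3]{MPZ} prove two-sided Gaussian bounds, centered at the flow of the drift, for coefficients that are measurable in time. Their hypotheses hold if the diffusion coefficient is bounded, uniformly elliptic and H\"older in space, and the drift is Lipschitz in space and bounded at the origin. We apply this result with $(\sigma\sigma^\top)^{1/2}$. The flow of our drift is within $Ch$ of $\theta_{s,t}(x)$, where $h=t-s$. So there is a deterministic $K_0$ such that, with $z=y-\theta_{s,t}(x)$,
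\begin{equation}\label{eq:MPZ}
K_0^{-1}h^{-d/2}e^{-K_0|z|^2/h}\le\mathsf p(s,x;t,y)\le K_0h^{-d/2}e^{-|z|^2/(2K_0h)} .
\end{equation}

We need nearly optimal variances, at a polynomial price in the prefactor. The lower bound uses the change-of-drift method of \citet{Sheu}.

\begin{lemma}\label{lem:gauss}
There is $C_0$ such that, for $0<\eta\le1$ and $C_0L_0h\le\eta$,
\[
K^{-1}\gamma_{\theta_{s,t}(x),\,a_-h/(1+\eta)}\le\mathsf p(s,x;t,\cdot)\le K\gamma_{\theta_{s,t}(x),\,(1+\eta)a_+h},
\qquad K=C\eta^{-C}e^{Ch/\eta}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $Y$, with $X_s=x$. Let $0<\delta\le1/2$ and $L_0h\le\delta$. Put $t'=t-\delta h$ and $\xi_\tau=X_\tau-\theta_{s,\tau}(x)$. Then
\[
\mathrm d\xi_\tau=B_\tau\dd\tau+\mathrm dN_\tau,\qquad |B_\tau|\le B_0+L_0|\xi_\tau|,\qquad N_\tau=\int_s^\tau\sigma\dd W .
\]
With $N^*=\sup_{\tau\le t}|N_\tau|$, Gronwall's lemma gives $|\xi_\tau|\le e^\delta(N^*+B_0h)$. Set $A=y-\theta_{t',t}(X_{t'})$. Since $e^{L_0\delta h}-1\le\delta$,
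\begin{equation}\label{eq:A}
|A-(z-\xi_{t'})|\le\delta|\xi_{t'}| .
\end{equation}
We use the identity $\mathsf p(s,x;t,y)=\EE\,\mathsf p(t',X_{t'};t,y)$, and apply \eqref{eq:MPZ} only on $[t',t]$.

\emph{Upper bound.} For $v\in\R^d$ we have $\EE e^{v\cdot N_t}\le e^{a_+h|v|^2/2}$. Integrating in $v$ against a Gaussian gives
\[
\EE\exp\frac{|N_t|^2}{2(1+\delta)a_+h}\le(1+1/\delta)^{d/2}.
\]
Let $a=(1+\delta)^2a_+h$. Doob's $L^{1+\delta}$ inequality for the submartingale $e^{|N|^2/(2a)}$ yields
\begin{equation}\label{eq:Nstar}
\EE e^{(N^*)^2/(2a)}\le(1+1/\delta)^{1+d/2}.
\end{equation}
By \eqref{eq:A}, $|z|\le|A|+e^{2\delta}(N^*+B_0h)$. The Cauchy--Schwarz inequality gives
\[
|z|^2\le\big(K_0\delta h+e^{4\delta}a+e^{4\delta}\delta h\big)
\Big(\frac{|A|^2}{K_0\delta h}+\frac{(N^*)^2}a+\frac{B_0^2h}\delta\Big).
\]
The first factor is at most $(1+C\delta)a_+h$. With \eqref{eq:Nstar}, we obtain
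\[
\mathsf p(s,x;t,y)\le K_0(\delta h)^{-d/2}\,\EE e^{-|A|^2/(2K_0\delta h)}
\le C\delta^{-d-1}e^{Ch/\delta}h^{-d/2}\exp\Big(-\frac{|z|^2}{2(1+C\delta)a_+h}\Big).
\]

\emph{Lower bound.} On $[s,t']$, put $V_\tau=(z-\xi_\tau)/(t-\tau)$ and $\psi=\sigma^\top(\sigma\sigma^\top)^{-1}(V-B)$. The process $|\psi|$ is bounded by a deterministic multiple of $1+N^*$. By \eqref{eq:Nstar}, Novikov's condition holds on each interval of a fine enough partition. Girsanov's theorem thus gives a probability $\wt\QQ$ under which $\wt W=W-\int\psi\dd\tau$ is a Brownian motion. Then $\mathrm d\xi=V\dd\tau+\sigma\dd\wt W$ and $\mathrm dV=-(t-\tau)^{-1}\sigma\dd\wt W$. Hence
\[
\wt\EE|V_\tau|^2\le\frac{|z|^2}{h^2}+\frac{da_+}{t-\tau},\qquad
\wt\EE|\xi_\tau|^2\le C(|z|^2+h),\qquad
\wt\EE|A|^2\le C(\delta^2|z|^2+\delta h).
\]
The last bound uses \eqref{eq:A} and $z-\xi_{t'}=\delta hV_{t'}$. We have $a_-|\psi|^2\le(1+\delta)|V|^2+(1+1/\delta)|B|^2$ and $L_0^2h/\delta\le\delta/h$. So the relative entropy of $\wt\QQ$ satisfies
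\[
\mathcal H=\frac12\wt\EE\int_s^{t'}|\psi|^2\dd\tau\le\frac{(1+C\delta)|z|^2}{2a_-h}+C\log\frac1\delta+\frac{Ch}\delta .
\]
By \eqref{eq:MPZ} and Jensen's inequality under $\wt\QQ$,
\begin{align*}
\mathsf p(s,x;t,y)&\ge K_0^{-1}h^{-d/2}\exp\Big(-\mathcal H-\frac{K_0\wt\EE|A|^2}{\delta h}\Big)\\
&\ge C^{-1}\delta^Ce^{-Ch/\delta}h^{-d/2}\exp\Big(-\frac{(1+C\delta)|z|^2}{2a_-h}\Big).
\end{align*}
Taking $\delta=\eta/C_0$ with $C_0$ large proves both bounds.
\end{proof}

The event $\{Y_t=Y_s\}$ is independent of $\cF_s$ and has probability at least $1/C_M$. Suppose that $w\ge0$, and that $w\ge1$ on this event. Conditioning first on $\cF_s\vee\sigma(Y)$, we obtain, under the conditions of the lemma and with $\zeta=\theta_{s,t}(X_s)$,
\begin{equation}\label{eq:sandwich}
\QQ(X_t\in\cdot\mid\cF_s)\le K\gamma_{\zeta,(1+\eta)a_+h},\qquad
\EE[w\delta_{X_t}\mid\cF_s]\ge(C_MK)^{-1}\gamma_{\zeta,a_-h/(1+\eta)} .
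\end{equation}
By \eqref{eq:M}, this applies to the likelihood factor over $(s,t]$ of any solution.

\subsection{Changing the likelihood}

We now estimate the effect on the law of changing the weight while keeping the state. The first lemma is the known comparison mentioned in the introduction.

\begin{lemma}\label{lem:dual}
Let $p_1,q_1\in(1,\infty)$ be conjugate and let $\nu,\wh\nu\in\cP_{p_1}(\R^d)$. If $|\langle\nu-\wh\nu,\varphi\rangle|\le A\|\nabla\varphi\|_{L^{q_1}(\nu)}$ for all $\varphi\in C_c^\infty$, then $W_{p_1}(\nu,\wh\nu)\le p_1A$.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, $\langle\wh\nu-\nu,\varphi\rangle=\int V\cdot\nabla\varphi\dd\nu$ for a vector field with $\|V\|_{L^{p_1}(\nu)}\le A$. The curve $\nu_\tau=(1-\tau)\nu+\tau\wh\nu$ solves the continuity equation with velocity $V\,\mathrm d\nu/\mathrm d\nu_\tau$. The $L^{p_1}(\nu_\tau)$ norm of this velocity is at most $(1-\tau)^{-1/q_1}A$. Its time integral bounds $W_{p_1}(\nu,\wh\nu)$ \citep[Theorem~8.3.1]{AGS}.
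\end{proof}

We also use the Gaussian Poincar\'e inequality of \citet[Theorem~2.2]{Pisier}. For $1\le j<\infty$ and in every dimension,
\begin{equation}\label{eq:pisier}
\|\varphi-\langle\gamma_{z,a},\varphi\rangle\|_{L^j(\gamma_{z,a})}\le C_j\sqrt a\,\|\nabla\varphi\|_{L^j(\gamma_{z,a})},
\end{equation}
where $C_j$ is $\pi/2$ times the $L^j$ norm of a standard normal variable.

\begin{lemma}\label{lem:reweight}
Let $q_1\in[q,2q]$ have conjugate $p_1$, and let $m\ge2p$ have conjugate $\ell$. Let $Z\in[0,C_M]$, $\kappa\in(0,1]$ and $\zeta\in\R^d$ be $\cF_s$-measurable, with $\EE Z=1$. Let $w,\wh w\ge0$ be bounded, with conditional mean one given $\cF_s$. Put $\nu=\EE[Zw\delta_{X_t}]$ and $\wh\nu=\EE[Z\wh w\delta_{X_t}]$. Suppose that, for constants $a>0$ and $\varrho,K\ge1$,
\[
\QQ(X_t\in\cdot\mid\cF_s)\le K\gamma_{\zeta,\varrho a},\qquad
\nu\ge\EE[Z\kappa\gamma_{\zeta,a}],\qquad g:=\frac1\varrho-\frac\ell{q_1}>0 .
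\]
Then $W_{p_1}(\nu,\wh\nu)\le CKg^{-d/2}\sqrt a\,\|\kappa^{-1}\|_{2p}\|w-\wh w\|_m$.
\end{lemma}

\begin{proof}
Let $k$ be conjugate to $q_1/\ell$. A Gaussian integral gives
\[
\int(\gamma_{\varrho a}/\gamma_a)^k\dd\gamma_a=\varrho^{-dk/2}(kg)^{-d/2}\le g^{-d/2}.
\]
Since $g\le1$, H\"older's inequality yields $\|\cdot\|_{L^\ell(\gamma_{\zeta,\varrho a})}\le g^{-d/2}\|\cdot\|_{L^{q_1}(\gamma_{\zeta,a})}$.

For $\varphi\in C_c^\infty$, put $S=\|\nabla\varphi\|_{L^{q_1}(\gamma_{\zeta,a})}$ and $\Delta=\EE[|w-\wh w|^m\mid\cF_s]^{1/m}$. As $w-\wh w$ has conditional mean zero, the conditional H\"older inequality and \eqref{eq:pisier} give
\[
|\langle\nu-\wh\nu,\varphi\rangle|
=\big|\EE\big[Z(w-\wh w)\big(\varphi(X_t)-\langle\gamma_{\zeta,a},\varphi\rangle\big)\big]\big|
\le CKg^{-d/2}\sqrt a\,\EE[Z\Delta S].
\]
Moreover, since $p_1\le p$,
\[
\EE[Z\Delta S]\le\EE[Z\kappa S^{q_1}]^{1/q_1}\,\EE[Z\kappa^{-p_1/q_1}\Delta^{p_1}]^{1/p_1}
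\le C\|\nabla\varphi\|_{L^{q_1}(\nu)}\|\kappa^{-1}\|_{2p}\|\Delta\|_{2p}.
\]
Finally $\|\Delta\|_{2p}\le\|w-\wh w\|_m$, and Lemma~\ref{lem:dual} applies.
\end{proof}

Let $(X,M,\mu)$ and $(\wh X,\wh M,\wh\mu)$ be solutions for controls $u$ and $\wh u$. The intermediate law $\wt\mu_t=\EE[\wh M_t\delta_{X_t}]$ satisfies
\begin{equation}\label{eq:state}
W_p(\wt\mu_t,\wh\mu_t)\le C_M^{1/p}\|X_t-\wh X_t\|_p ,
\end{equation}
so it remains to compare $\mu_t$ with $\wt\mu_t$. Part (ii) below is the step that reaches $r=q$.

\begin{proposition}\label{prop:reweight}
Let $0\le s<t\le T$ and $h=t-s$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $q_1\in[q,2q]$ have conjugate $p_1$. Suppose that $0<\eta\le1$, $(1+\eta)^4r\le q_1$ and $C_0L_0h\le\eta$, and put $m=2p+1/\eta$. For every bounded $\wh w\ge0$ with $\EE[\wh w\mid\cF_s]=1$,
\[
W_{p_1}\big(\mu_t,\EE[M_s\wh w\delta_{X_t}]\big)\le C\eta^{-C}e^{Ch/\eta}\sqrt h\,\|M_{s,t}-\wh w\|_m .
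\]
\item Suppose that $r\le q$, and fix $\rho\in(0,1]$. There are $C_\rho$, $m\ge2p$ and $h_1>0$ such that, whenever $s\ge\rho h$ and $L_0h\le h_1$,
\[
W_p\big(\EE[\wh M_sM_{s,t}\delta_{X_t}],\wt\mu_t\big)\le C_\rho\sqrt h\,\|M_{s,t}-\wh M_{s,t}\|_m .
\]
\item Suppose that $\lambda_k\ge\lambda_->0$ for all $k$. For any $r$, there are $C$ and $m\ge2p$ such that $W_p(\mu_t,\wt\mu_t)\le C\|M_t-\wh M_t\|_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By \eqref{eq:sandwich}, Lemma~\ref{lem:reweight} applies with $Z=M_s$, $w=M_{s,t}$, $a=a_-h/(1+\eta)$, $\varrho=(1+\eta)^2r$ and $\kappa=(C_MK)^{-1}$. Indeed, $\ell\le1+\eta$, so
\[
g\ge\frac1{(1+\eta)^2r}-\frac1{(1+\eta)^3r}\ge\frac\eta{8r}.
\]

(ii) Enlarging $a_+$, we may assume that $r=q$. Constants in this part may depend on $\rho$. Put
\[
s_0=s-\rho h,\qquad\zeta=\theta_{s,t}(X_s),\qquad\zeta_0=\theta_{s_0,t}(X_{s_0}),\qquad\Xi=\frac{|\zeta-\zeta_0|^2}{\rho h}.
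\]
Since $|\zeta-\zeta_0|\le e^{LT}|X_s-\theta_{s_0,s}(X_{s_0})|$, the upper bound in \eqref{eq:MPZ} gives $\EE e^{\epsilon_0\Xi}\le C$ for a constant $\epsilon_0>0$. Choose first $\epsilon\in(0,1)$ and then $\eta\in(0,1]$ so that
\[
4p\epsilon\le\epsilon_0a_-,\qquad(1-\epsilon\rho/4)q\ge1,\qquad(1+\eta)^2(1-\epsilon\rho/4)<1 .
\]
Let $h_1=\eta/(2C_0)$ and $a'=a_-h/(1+\eta)$.

Apply the lower bound in \eqref{eq:sandwich} to $\wh M_{s,t}$ on $[s,t]$ and to $\wh M_{s_0,t}$ on $[s_0,t]$. Since $\EE[\wh M_s\mid\cF_{s_0}]=\wh M_{s_0}$, this gives
\[
C\wt\mu_t\ge\EE[\wh M_s\gamma_{\zeta,a'}],\qquad C\wt\mu_t\ge\EE[\wh M_s\gamma_{\zeta_0,(1+\rho)a'}].
\]
By the weighted arithmetic--geometric mean inequality, $C\wt\mu_t\ge\EE[\wh M_s\gamma_{\zeta,a'}^{1-\epsilon}\gamma_{\zeta_0,(1+\rho)a'}^{\epsilon}]$. Young's inequality gives
\[
\frac{|y-\zeta_0|^2}{1+\rho}\le\frac{(1+\rho/2)|y-\zeta|^2+(1+2/\rho)|\zeta-\zeta_0|^2}{1+\rho}\le\Big(1-\frac\rho4\Big)|y-\zeta|^2+2h\Xi .
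\]
It follows that
\[
\wt\mu_t\ge\EE[\wh M_s\kappa\gamma_{\zeta,a}],\qquad a=\frac{a'}{1-\epsilon\rho/4},\qquad\kappa=C^{-1}e^{-2\epsilon\Xi/a_-}.
\]
Our choices ensure that $\|\kappa^{-1}\|_{2p}\le C$ and that
\[
\varrho:=(1+\eta)a_+h/a=(1+\eta)^2(1-\epsilon\rho/4)q\in[1,q).
\]
Fix $m$ so large that $\ell<q/\varrho$. Now apply Lemma~\ref{lem:reweight} with $q_1=q$, $Z=\wh M_s$, $w=\wh M_{s,t}$ and $\wh w=M_{s,t}$.

(iii) Fix $m\ge2p$ whose conjugate $\ell$ is less than $q$, and fix $\ell_1\in(\ell,q)$. Write $\EE^Y$ for expectation given $Y$. Given $Y$, the variable $X_t$ is Malliavin differentiable, and its derivative solves a linear equation with bounded coefficients \citep[Theorem~2.2.1]{Nualart}. All moments of the Cameron--Martin norm of this derivative are therefore bounded, uniformly in $Y$ and $t$. Inequality \eqref{eq:pisier} is dimension free, so it extends to Wiener space. The chain rule and H\"older's inequality give, for $\varphi\in C_c^\infty$,
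\[
\EE^Y|\varphi(X_t)-\EE^Y\varphi(X_t)|^\ell\le C\big(\EE^Y|\nabla\varphi(X_t)|^{\ell_1}\big)^{\ell/\ell_1}.
\]

Let $\bar\varphi$ be the average of $\varphi$ over the ball of center $x_0$ and radius $\sqrt t$. By \eqref{eq:MPZ}, the conditional density of $X_t$ is at least $C^{-1}t^{-d/2}$ on this ball. Hence $|\bar\varphi-\EE^Y\varphi(X_t)|\le C\EE^Y|\varphi(X_t)-\EE^Y\varphi(X_t)|$. Averaging over $Y$, we get
\[
\|\varphi(X_t)-\bar\varphi\|_\ell\le C\|\nabla\varphi(X_t)\|_{\ell_1}\le C\|M_t^{1/q}\nabla\varphi(X_t)\|_q=C\|\nabla\varphi\|_{L^q(\mu_t)}.
\]
The second inequality holds because $M_t\ge(\lambda_-/c)^{\sum_kY_k(T)}$ has all negative moments. Since $\langle\mu_t-\wt\mu_t,\varphi\rangle=\EE[(M_t-\wh M_t)(\varphi(X_t)-\bar\varphi)]$, Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\subsection{Well-posedness up to the critical ratio}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass:main}, suppose that $r\le q$, or that $\lambda_k\ge\lambda_->0$ for all $k$. Then \eqref{eq:system} has exactly one solution for every $u\in\Uad$.
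\end{theorem}

\begin{proof}
Existence is in Lemma~\ref{lem:basic}. Consider two solutions with the same control. For positive intensities, Proposition~\ref{prop:reweight}(iii), \eqref{eq:state} and \eqref{eq:basic} give $W_p(\mu_t,\wh\mu_t)^m\le C\int_0^tW_p(\mu_\tau,\wh\mu_\tau)^m\dd\tau$, so the solutions coincide.

Now let $r\le q$. We may assume that $r=q$. Let $[0,t_0]$ be the largest interval on which $\mu=\wh\mu$, and suppose that $t_0<T$. The states and likelihoods also agree on $[0,t_0]$. Put
\[
D(h)=\sup_{\tau\le t_0+h}W_p(\mu_\tau,\wh\mu_\tau).
\]
Then $D(h)\to0$ as $h\downarrow0$. We show that $D$ vanishes near $0$.

\emph{Step 1: local moment bounds.} Let $m\ge2$ and $S=\|\sup_{\tau\le t_0+h}|X_\tau-\wh X_\tau|\|_{2m}$. The Burkholder--Davis--Gundy constant in $L^{2m}$ is $O(m)$, so $S\le Cm\sqrt h\,(S+D(h))$. By \eqref{eq:product},
\[
|M_{s,t}-\wh M_{s,t}|\le C\Big(1+\sum_kY_k(T)\Big)\max_k\sup_{\tau\le t}|\lambda_k(\tau)-\wh\lambda_k(\tau)|,
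\]
and $\|Y_k(T)\|_{2m}\le Cm$. Hence there is $C_1$ such that, if $C_1m^2h\le1$ and $t_0\le s\le t\le t_0+h$,
\begin{equation}\label{eq:local}
\|X_t-\wh X_t\|_m\le Cm\sqrt h\,D(h),\qquad\|M_{s,t}-\wh M_{s,t}\|_m\le CmD(h).
\end{equation}

\emph{Step 2: the late part.} Let $s=t_0+h$, $t=t_0+2h$ and $\nu_t=\EE[\wh M_sM_{s,t}\delta_{X_t}]$. For small $h$, Proposition~\ref{prop:reweight}(ii) with $\rho=1$, together with \eqref{eq:state} and \eqref{eq:local}, gives
\begin{equation}\label{eq:late}
W_p(\nu_t,\wh\mu_t)\le W_p(\nu_t,\wt\mu_t)+W_p(\wt\mu_t,\wh\mu_t)\le C\sqrt h\,D(2h).
\end{equation}

\emph{Step 3: the early part.} Let $0<\eta\le1/(16p)$ and $q_1=(1+\eta)^4q\le2q$. Apply Proposition~\ref{prop:reweight}(i) on $[t_0,t]$, with $\wh w=\wh M_{t_0,s}M_{s,t}$. We have $|M_{t_0,t}-\wh w|\le C_M|M_{t_0,s}-\wh M_{t_0,s}|$. If $h\le\eta^2/C_2$ with $C_2$ large, then \eqref{eq:local} applies with $m=2p+1/\eta$, and
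\[
W_{p_1}(\mu_t,\nu_t)\le C\eta^{-C}\sqrt h\,D(h).
\]
Define $\epsilon$ by $1/p=(1-\epsilon)/p_1+\epsilon/(2p)$. Since $1/p_1-1/p=1/q-1/q_1\le4\eta$, we have $\epsilon\le8p\eta\le1/2$. Both laws have bounded moments of order $2p$. H\"older's inequality, applied to an optimal coupling for $W_{p_1}$, therefore gives $W_p(\mu_t,\nu_t)\le CW_{p_1}(\mu_t,\nu_t)^{1-\epsilon}$. As soon as $D(h)\le1$, we obtain
\begin{equation}\label{eq:early}
W_p(\mu_t,\nu_t)\le C\eta^{-C_3}h^{1/4}D(h)^{1-8p\eta}
\end{equation}
for a constant $C_3\ge1$.

\emph{Step 4: iteration.} For fixed $\eta$, the right sides of \eqref{eq:late} and \eqref{eq:early} are nondecreasing in $h$. Their sum thus bounds $D(2h)$. Take $\eta=h^\iota$ with $\iota=1/(8C_3)$, which is allowed for small $h$. After absorbing the term from \eqref{eq:late}, we find $h_0>0$ with $D(h_0)\le1$, $8ph_0^\iota\le1/2$ and
\[
D(2h)\le\tfrac12D(h)^{1-8ph^\iota},\qquad0<h\le h_0 .
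\]
The exponents $e_j=1-8p(2^{-j}h_0)^\iota$, $j\ge1$, have a positive product $e_\infty$. After $N$ iterations,
\[
D(h_0)\le2^{-(1+e_1+\dots+e_1\cdots e_{N-1})}\le2^{-Ne_\infty}.
\]
Hence $D(h_0)=0$, contrary to the definition of $t_0$.
\end{proof}

\section{First-order variations}\label{sec:var}

\subsection{Lipschitz stability}

\begin{proposition}\label{prop:stable}
Under Assumption~\ref{ass:main}, let $u,\wh u\in\Uad$ and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $r<q$ and $b$ is bounded;
\item $r=q$, $b$ is bounded, and $u=\wh u$ on $[0,s]$ for some $s\in(0,T)$;
\item $\lambda_k\ge\lambda_->0$ for all $k$.
\end{enumerate}
Then there are $C$ and $m$, which in case (b) depend on $s$, such that
\[
\sup_{t\le T}W_p(\mu_t,\wh\mu_t)^m\le C\,\EE\int_0^T|u_t-\wh u_t|^m\dd t .
\]
\end{proposition}

\begin{proof}
Take $L_0=0$ in cases (a) and (b), and put $s=0$ in cases (a) and (c). In case (b), Theorem~\ref{thm:unique} on the horizon $s$ shows that the solutions agree on $[0,s]$. For $t>s$, Proposition~\ref{prop:reweight} gives
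\[
W_p(\mu_t,\wt\mu_t)\le C\|M_{s,t}-\wh M_{s,t}\|_m .
\]
In case (a) this is part (i), with $q_1=q$ and a fixed small $\eta$. In case (b) it is part (ii), with $\rho=s/T$, and in case (c) it is part (iii). We conclude by \eqref{eq:state}, \eqref{eq:basic} and Gronwall's lemma.
\end{proof}

\subsection{Differentiability}

Call a family $(b^0,\sigma^0,\lambda_k^0,f^0,\Phi^0)$ \emph{regular} if it satisfies Assumptions~2.1--2.3 of \citet{XYb} with no state jumps. For compact $U$, these amount to the following conditions.
\begin{itemize}[leftmargin=*]
\item Each member $\varphi$ is Borel and $C^1$ in $(x,u)$. It has a linear functional derivative $\varphi_\mu(\cdot\,;y)$ that is $C^1$ in $y$ and vanishes at $y=0$. Write $\varphi_{\mu,1}=\partial_y\varphi_\mu$. All these derivatives are uniformly continuous, for $W_2$, on sets where $|x|+|y|+\langle\mu,|\cdot|^4\rangle$ is bounded.
\item The functions $b^0,\sigma^0,\lambda^0_k$ are Lipschitz in $(x,\mu,u)$ for $W_1$ and have linear growth. Their derivatives $\varphi_x,\varphi_u,\varphi_{\mu,1}$ are bounded, and $0\le\lambda_k^0\le c$.
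\item With $A=1+|x|^2+\langle\mu,|\cdot|^2\rangle$, the costs satisfy $|\varphi|+|\varphi_x|+|\varphi_u|\le CA$ and $|\varphi_\mu|+|\varphi_{\mu,1}|\le CA(1+|y|^2)$.
\end{itemize}

Fix $\bar u\in\Uad$ and a corresponding solution $(\bar X,\bar M,\bar\mu)$. We require this regularity only to first order, and only at $\bar\mu$.

\begin{assumption}\label{ass:tangent}
There are a regular family and a bounded Borel function $\omega$ on $[0,T]\times[0,1]$, with $\omega(t,\delta)\to0$ as $\delta\downarrow0$ for each $t$, such that the following holds. For $\varphi\in\{b,\sigma,\lambda_k,f,\Phi\}$, all $(t,x,u)$ and all $\mu\in\cP_{2p}$ with $W_p(\mu,\bar\mu_t)\le\delta\le1$,
\[
|\varphi(t,x,\mu,u)-\varphi^0(t,x,\mu,u)|\le\delta\,\omega(t,\delta).
\]
For $\Phi$, only $t=T$ is concerned.
\end{assumption}

Let $v\in\Uad$ and $u^\varepsilon=\bar u+\varepsilon(v-\bar u)$. By \citet[Theorem~2.9]{XYb}, the regular model has a unique solution $(X^{0,\varepsilon},M^{0,\varepsilon},\mu^{0,\varepsilon})$ for $u^\varepsilon$, with moments of all orders bounded in $\varepsilon$. At $\varepsilon=0$ this solution is $(\bar X,\bar M,\bar\mu)$, because the two families agree at $\bar\mu_t$. Denote the cost of the regular model by $J^0$. Theorems~3.7 and~3.8 of the same paper state that, as $\varepsilon\downarrow0$ and for every finite $m\geq 2$,
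\begin{equation}\label{eq:XY}
\frac{(X^{0,\varepsilon}-\bar X,\,M^{0,\varepsilon}-\bar M)}\varepsilon\to(\dot X,\dot M)\ \text{ in }\cS^m,\qquad
\frac{J^0(u^\varepsilon)-J^0(\bar u)}\varepsilon\to J_1(v-\bar u).
\end{equation}
Here $(\dot X,\dot M)$ solves the linearized system and $J_1$ is the linearized cost.

\begin{theorem}\label{thm:diff}
Under Assumptions~\ref{ass:main} and~\ref{ass:tangent}, suppose that the pair $(\bar u,v)$ satisfies one of the conditions (a)--(c) of Proposition~\ref{prop:stable}. Then \eqref{eq:XY} holds, with the same limits, for the solution $(X^\varepsilon,M^\varepsilon)$ and the cost $J$ of the original model. In particular, $(\PP^{u^\varepsilon}-\PP^{\bar u})/\varepsilon\to\dot M_T\QQ$ in total variation.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:stable} gives $\sup_tW_p(\mu_t^\varepsilon,\bar\mu_t)\le C_4\varepsilon$. Put $\Delta X=X^\varepsilon-X^{0,\varepsilon}$, $\Delta M=M^\varepsilon-M^{0,\varepsilon}$ and
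\[
E_t=|\Delta X_t|+\|\Delta X_t\|_2+\|\Delta M_t\|_2+\varepsilon\,\omega(t,C_4\varepsilon).
\]
For small $\varepsilon$ and $\varphi=b,\sigma,\lambda_k$, Assumption~\ref{ass:tangent} and \eqref{eq:W1} give
\begin{equation}\label{eq:compare}
|\varphi(t,X_t^\varepsilon,\mu_t^\varepsilon,u_t^\varepsilon)-\varphi^0(t,X_t^{0,\varepsilon},\mu_t^{0,\varepsilon},u_t^\varepsilon)|\le CE_t .
\end{equation}
The maximal inequalities for stochastic integrals and Gronwall's lemma yield
\[
\|\Delta X\|_{\cS^m}^m+\|\Delta M\|_{\cS^m}^m\le C_m\varepsilon^m\int_0^T\omega(t,C_4\varepsilon)^m\dd t=o(\varepsilon^m),
\]
where the last step is dominated convergence.

If $|\psi(y)|+|\nabla\psi(y)|\le1+|y|^2$, the moment bounds give $|\langle\mu_t^\varepsilon-\mu_t^{0,\varepsilon},\psi\rangle|\le C(\|\Delta X_t\|_2+\|\Delta M_t\|_2)$. Apply this to the functional derivatives of $f^0$ and $\Phi^0$. It follows that \eqref{eq:compare} also holds for the costs, with the additional factor $1+|X_t^\varepsilon|^2+|X_t^{0,\varepsilon}|^2$ on the right. Thus $J(u^\varepsilon)-J^0(u^\varepsilon)=o(\varepsilon)$. Since $J(\bar u)=J^0(\bar u)$, the claims follow from \eqref{eq:XY}.
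\end{proof}

\section{The maximum principle}\label{sec:smp}

Suppose that Assumption~\ref{ass:tangent} holds. The Hamiltonian of the regular family is
\[
H(t,x,a,\mu,u;P,Z,l)=af^0+P\cdot b^0+\operatorname{tr}(Z^\top\sigma^0)+a\sum_kl_k(\lambda_k^0-c).
\]
Its derivatives are evaluated at $(t,\bar X_t,\bar M_{t-},\bar\mu_t,\bar u_t;P_{t-},Z_t,l_t)$. A prime denotes an independent copy. The adjoint equations are
\begin{align*}
\mathrm dR_t&=-\big(H_a(t)+\EE'[H'_\mu(t;\bar X_t)]\big)\dd t+z_t\cdot\mathrm dW_t+\sum_kl_{k,t}\dd\wt Y_k(t),\\
\mathrm dP_t&=-\big(H_x(t)+\bar M_{t-}\EE'[H'_{\mu,1}(t;\bar X_t)]\big)\dd t+Z_t\dd W_t+\sum_k\Pi_{k,t}\dd\wt Y_k(t),\\
R_T&=\Phi^0(\bar X_T,\bar\mu_T)+\EE'[\bar M_T'\Phi^0_\mu(\bar X_T',\bar\mu_T;\bar X_T)],\\
P_T&=\bar M_T\big(\Phi^0_x(\bar X_T,\bar\mu_T)+\EE'[\bar M_T'\Phi^0_{\mu,1}(\bar X_T',\bar\mu_T;\bar X_T)]\big).
\end{align*}
By \citet[Propositions~4.3 and~4.5]{XYb}, they have a unique square-integrable solution, and
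\begin{equation}\label{eq:duality}
J_1(v-\bar u)=\EE\int_0^T\wh H_u(t)\cdot(v_t-\bar u_t)\dd t,\qquad v\in\Uad .
\end{equation}
Here $\wh H_u$ is the orthogonal projection of $H_u$ in $L^2(\mathrm dt\otimes\mathrm d\QQ)$ onto the observation-predictable processes. These facts involve only the regular family, so they hold for every $r$.

\begin{theorem}\label{thm:SMP}
Under Assumption~\ref{ass:main}, suppose either that $r\le q$ and $b$ is bounded, or that $\lambda_k\ge\lambda_->0$ for all $k$. Let $\bar u$ be an optimal control at which Assumption~\ref{ass:tangent} holds. Then, $\mathrm dt\otimes\mathrm d\QQ$-almost everywhere,
\begin{equation}\label{eq:SMP}
\wh H_u(t)\cdot(w-\bar u_t)\ge0\qquad\text{for all }w\in U .
\end{equation}
\end{theorem}

\begin{proof}
Fix $w\in U$ and $s\in(0,T)$, and let $B=\{t>s,\ \wh H_u(t)\cdot(w-\bar u_t)<0\}$. The control $v=w\ind_B+\bar u\ind_{B^c}$ is admissible and equals $\bar u$ on $[0,s]$. Theorem~\ref{thm:diff} therefore applies, even if $r=q$, and optimality gives $J_1(v-\bar u)\ge0$. By \eqref{eq:duality}, $B$ is a null set. Now let $s\downarrow0$ along a sequence, and let $w$ run through a countable dense subset of $U$.
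\end{proof}

\section{Examples at and above the critical ratio}\label{sec:ex}

\subsection{The model and a functional that detects tails}

Take $d=d_W=n=1$, $T=1$, $x_0=0$ and $c=2$. The control is $u=(\alpha,v)\in[0,1]\times[1,r]$, and $\sigma=\sqrt v$. Thus the ellipticity ratio is $r$. The intensity will not depend on $x$. The likelihood is then a function of $Y$, and $W$ remains a Brownian motion independent of $Y$ under $\PP^u$.

Let $\tau$ be the first arrival time. All three examples use the policies
\begin{equation}\label{eq:policy}
u_t^\varepsilon=\big(\varepsilon,\ 1+(r-1)\ind_{\{t>\tau\}}\big),\qquad0\le\varepsilon\le1,
\end{equation}
which raise the volatility after an arrival. A solution is called \emph{silent} if $\tau>1$ almost surely under its physical probability.

We say that $G:\cP_p(\R)\to\R$ is \emph{Lions-$C^1_b$} if its lift $\xi\mapsto G(\operatorname{Law}\xi)$ to an atomless $L^p$ space is bounded and has a bounded, continuous Fr\'echet derivative. Such a function is $W_p$-Lipschitz.

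\begin{lemma}\label{lem:G}
Let $V_*>q$. There are $\vartheta\in(0,1)$ and a Lions-$C_b^1$ function $G\ge0$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $G(\gamma_1)=0$, and $G(\mu)=o(W_p(\mu,\gamma_1))$ as $\mu\to\gamma_1$.
\item If $\mu=\int\gamma_V\,\beta(\mathrm dV)$ for a compactly supported probability $\beta$ on $[1,\infty)$, then $G(\mu)\ge\beta([V_*,\infty))^\vartheta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $r'\in(q,V_*)$ and put $k=1-1/r'$, so that $k>1/p$. Choose $\vartheta<1$ with $k\vartheta>1/p$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Then $\phi=\chi^{\lceil p\rceil}$ satisfies $|\phi'|^q\le C\phi$. For $j\ge0$, set $y_j=2^{-j}$, $R_j=\sqrt{2\log(1/y_j)}$ and
\[
G_j(\mu)=\chi\Big(\frac1{y_j}\int\phi(x-R_j)\,\mu(\mathrm dx)-1\Big).
\]
Since $\gamma_1([R_j,\infty))\le y_j/2$, the function $G_j$ vanishes in a neighborhood of $\gamma_1$.

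The lift of $G_j$ has the derivative $y_j^{-1}\chi'(\cdots)\phi'(\xi-R_j)$, which is continuous from $L^p$ to $L^q$. This derivative vanishes unless $\phi(\xi-R_j)$ has mean at most $2y_j$. Its $L^q$ norm is therefore at most $Cy_j^{-1}y_j^{1/q}=Cy_j^{-1/p}$. It follows that, for any $A>0$, the series
\[
G=A\sum_{j\ge0}y_j^{k\vartheta}G_j
\]
converges uniformly together with its derivative. So $G$ is Lions-$C_b^1$. Each partial sum vanishes near $\gamma_1$, and the Lipschitz constants of the remainders tend to zero. This proves (i).

Because $r'<V_*$, there is $C_*>1$ such that $\gamma_V([R_j+1,\infty))\ge2y_j^{1/r'}/C_*$ for all $V\ge V_*$ and all $j$. Let $\pi=\beta([V_*,\infty))>0$, and let $j$ be the least index with $C_*y_j^k\le\pi$. Then $\mu([R_j+1,\infty))\ge2y_j$, so $G_j(\mu)=1$. By minimality, $y_j^k\ge\pi/(2C_*)$. Thus (ii) holds with $A=(2C_*)^\vartheta$.
\end{proof}

In the next two subsections $r>q$ and $b=0$. We fix $V_*\in(q,r)$, take $G$ and $\vartheta$ from the lemma, and put $\rho=(r-V_*)/(r-1)\in(0,1)$.

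\subsection{Spontaneous activation}

Let $\mu^{(t)}$ be the image of $\mu$ under $x\mapsto x/\sqrt t$. Consider the intensity $\lambda=\alpha+F(t,\mu)$, where either
\begin{equation}\label{eq:F}
F(t,\mu)=1\wedge W_p(\mu,\gamma_t)\qquad\text{or}\qquad F(t,\mu)=\frac{t\,G(\mu^{(t)})}{\sup G}.
\end{equation}
In the second case we set $F(0,\cdot)=0$. Both functions are jointly continuous and $W_p$-Lipschitz uniformly in $t$, and both vanish at $\mu=\gamma_t$. The second is Lions-$C_b^1$, with a derivative that is bounded and jointly continuous up to $t=0$. Assumption~\ref{ass:main} holds, and $u^0$ has the silent solution $\mu_t=\gamma_t$.

\begin{theorem}\label{thm:nonunique}
Let $r>q$, and let $F$ be either function in \eqref{eq:F}. There is $\pi_0>0$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item for each $\varepsilon\in(0,1]$, the control $u^\varepsilon$ has a unique solution, and $\PP^{u^\varepsilon}(\tau\le1)\ge\pi_0$;
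\item for each $\pi\in[0,\pi_0]$, the control $u^0$ has a solution under which $\{\tau\le1\}$ has physical probability $\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda:[0,1]\to[0,2]$ be Borel, with primitive $\Lambda(t)=\int_0^t\lambda(s)\dd s$. If $Y$ has intensity $\lambda$ and $v$ is as in \eqref{eq:policy}, the law of $X_t$ is
\[
\mu_t^\Lambda=e^{-\Lambda(t)}\gamma_t+\int_0^t\lambda(s)e^{-\Lambda(s)}\gamma_{s+r(t-s)}\dd s .
\]
Solutions for $u^\varepsilon$ correspond exactly to solutions of $\lambda(t)=\varepsilon+F(t,\mu_t^\Lambda)$. The law of $\tau\wedge t$ depends weakly continuously on $(t,\Lambda)$, for the uniform norm on $\Lambda$. Since the moments of order $2p$ are bounded, $(t,\Lambda)\mapsto\mu_t^\Lambda$ is continuous for $W_p$.

Both functions in \eqref{eq:F} satisfy $F(t,\mu)\ge C^{-1}tG(\mu^{(t)})$. For the first, this holds because $G$ is bounded, Lipschitz and zero at $\gamma_1$. The law $(\mu_t^\Lambda)^{(t)}$ is a mixture of the laws $\gamma_V$ with $V=r-(r-1)(\tau\wedge t)/t$. We have $V\ge V_*$ exactly when $\tau\le\rho t$, and this event has probability $1-e^{-\Lambda(\rho t)}\ge\Lambda(\rho t)/3$. By Lemma~\ref{lem:G}, there is $c_1>0$ such that
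\[
F(t,\mu_t^\Lambda)\ge c_1t\,\Lambda(\rho t)^\vartheta .
\]
Since $\vartheta<1$, we can choose $N$ with $1+\vartheta(N+1)<N$. We then choose $t_1\in(0,1]$ so that
\[
\frac{c_1t}2\Big(\frac{(\rho t/2)^{N+1}}{N+1}\Big)^\vartheta\ge t^N,\qquad0\le t\le t_1 .
\]
For $t\le t_1$ and $t'\in[t/2,t]$, it follows that
\begin{equation}\label{eq:barrier}
\lambda(s)\ge s^N\text{ on }[0,\rho t']\quad\Longrightarrow\quad F(t',\mu_{t'}^\Lambda)\ge t^N .
\end{equation}
Put $\Lambda_0=t_1^{N+1}/(N+1)$ and $\pi_0=1-e^{-\Lambda_0}$.

(i) Uniqueness follows from Theorem~\ref{thm:unique}, applied with the control set $[\varepsilon,1]\times[1,r]$. We have $\lambda(s)\ge\varepsilon\ge s^N$ near $0$. By \eqref{eq:barrier} with $t'=t$, the bound $\lambda(s)\ge s^N$ extends from $[0,a]$ to $[0,(a/\rho)\wedge t_1]$. It therefore holds on $[0,t_1]$, and $\Lambda(1)\ge\Lambda_0$.

(ii) We adapt the classical delay argument for Peano funnels. For $j\ge2$ and $\xi\in[0,1]$, define $\lambda^{j,\xi}$ and its primitive $\Lambda^{j,\xi}$ by
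\[
\lambda^{j,\xi}(t)=
\begin{cases}
\xi,&t\le1/j,\\
F\big(t',\mu_{t'}^{\Lambda^{j,\xi}}\big)\ \text{ with }t'=(1-1/j)t,&t>1/j.
\end{cases}
\]
This recursion covers $[0,1]$ in finitely many steps, and $\Lambda^{j,\xi}$ depends continuously on $\xi$. We have $\Lambda^{j,0}=0$. By \eqref{eq:barrier} and induction, $\lambda^{j,1}(t)\ge t^N$ on $[0,t_1]$, so $\Lambda^{j,1}(1)\ge\Lambda_0$.

Given $\pi\in[0,\pi_0]$, we can thus choose $\xi_j$ with $\Lambda^{j,\xi_j}(1)=-\log(1-\pi)$. These primitives are nondecreasing and $1$-Lipschitz, so a subsequence converges uniformly to some $\Lambda$. Continuity and dominated convergence give $\Lambda(t)=\int_0^tF(s,\mu_s^\Lambda)\dd s$. This defines a solution for $u^0$, with $1-e^{-\Lambda(1)}=\pi$.
\end{proof}

For $p=2$ the example is easy to describe. A Brownian particle multiplies its variance rate by $r$ when an alarm rings, and the alarm rings at rate $1\wedge W_2(\operatorname{Law}(X_t),\gamma_t)$. If $1\le r\le2$, Theorem~\ref{thm:unique} shows that it never rings. If $r>2$, it can ring with any sufficiently small probability.

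\subsection{Failure of the maximum principle}

Now take $\lambda=\alpha$. The dynamics do not depend on the law, so every control has a unique solution. Let $f=0$ and
\[
\Phi(x,\mu)=\Phi^0(x)+G(\mu),\qquad
\Phi^0(x)=-\cos(2x)+(e^{-1}+e^{-V_*})\cos(\sqrt2x)-e^{-1-V_*}.
\]
The control $\bar u=u^0$ has $\bar\mu_1=\gamma_1$. By Lemma~\ref{lem:G}(i), Assumption~\ref{ass:tangent} holds at $\bar u$, with the regular family obtained by dropping $G$. The Lions derivative of $G$ is zero at $\gamma_1$, so $G$ contributes nothing to the adjoint equations.

\begin{theorem}\label{thm:fail}
Let $r>q$. In this model, $\bar u$ minimizes $J$ over $\Uad$, but \eqref{eq:SMP} fails on a set of positive measure.
\end{theorem}

\begin{proof}
The Gaussian characteristic function gives
\[
\psi(V):=\langle\gamma_V,\Phi^0\rangle=(e^{-1}-e^{-V})(e^{-V}-e^{-V_*}).
\]
Thus $\psi(1)=0$, $\psi\ge0$ on $[1,V_*]$, and $-1\le\psi<0$ on $(V_*,r]$.

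For any $u\in\Uad$, the physical law of $X_1$ is $\EE^{\PP^u}[\gamma_V]$, where $V=\int_0^1v_t\dd t\in[1,r]$. With $\pi=\PP^u(V\ge V_*)$, Lemma~\ref{lem:G}(ii) gives
\[
J(u)=\EE^{\PP^u}\psi(V)+G(\mu_1)\ge-\pi+\pi^\vartheta\ge0=J(\bar u).
\]

On the other hand, consider the feasible direction $h=(\ind_{[0,\rho]},0)$. In the regular model,
\[
J^0(\bar u+\varepsilon h)=\int_0^\rho\varepsilon e^{-\varepsilon s}\,\psi\big(s+r(1-s)\big)\dd s .
\]
For $s<\rho$ we have $s+r(1-s)>V_*$. Hence, by \eqref{eq:XY} and \eqref{eq:duality},
\[
\EE\int_0^\rho\wh H_\alpha(s)\dd s=J_1(h)=\int_0^\rho\psi\big(s+r(1-s)\big)\dd s<0 .
\]
Since $\bar\alpha=0$, condition \eqref{eq:SMP} would require $\wh H_\alpha\ge0$ almost everywhere.
\end{proof}

The failure comes from the action that $\bar u$ prescribes after an arrival, that is, on histories of zero baseline probability. The adjoint equations register the gain from this action. They miss the penalty $G$, which is at least of order $\varepsilon^\vartheta$ although its derivative at the baseline is zero.

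\subsection{Loss of differentiability at the critical ratio}

Finally, let $r=q$ and $f=\Phi=0$, and take
\[
b=\frac{v-1}{r-1},\qquad\lambda=\alpha+g\big(1\wedge W_p(\mu,\gamma_t)\big),\qquad g(w)=\frac w{\log(e/w)},\quad g(0)=0 .
\]
The function $g$ is increasing and $2$-Lipschitz on $[0,1]$. The drift is bounded and Assumption~\ref{ass:main} holds, so solutions are unique by Theorem~\ref{thm:unique}. The solution for $u^0$ is silent. Assumption~\ref{ass:tangent} holds at $u^0$, with $\lambda^0=\alpha$ and $\omega(t,\delta)=1/\log(e/\delta)$.

\begin{proposition}\label{prop:critical}
In this model there is $c_2>0$ such that, for all small $\varepsilon>0$ and all $t\in[1/2,1]$,
\[
W_p(\mu_t^\varepsilon,\gamma_t)\ge\varepsilon\exp\big(c_2\sqrt{\log(1/\varepsilon)}\big).
\]
Moreover, $\|\PP^{u^\varepsilon}-\PP^{u^0}\|_{\mathrm{TV}}/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.
\end{proposition}

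\begin{proof}
The intensity $\lambda^\varepsilon$ is deterministic and lies in $[\varepsilon,2]$. So $\tau$ has density at least $e^{-2}\varepsilon$ on $[0,1]$. Given $\tau=s\le t$, the variable $X_t$ is Gaussian with mean $t-s$ and variance $rt-(r-1)s$.

Put $R=\sqrt{2pt\log(1/\varepsilon)}$. Since $r=q$, we have $e^{-R^2/(2t)}=\varepsilon^p$ and $e^{-R^2/(2rt)}=\varepsilon^{p-1}$. For small $\varepsilon$ and $s\le R^{-2}$, the mean $t-s$ is at least $3/8$, and
\[
\frac{(R+\frac14-(t-s))^2}{2(rt-(r-1)s)}\le\frac{(R-\frac18)^2}{2rt}(1+CR^{-2})\le\frac{R^2}{2rt}-\frac R{8r}+C .
\]
Integrating the standard lower bound for Gaussian tails over $s\le R^{-2}$ gives
\[
\mu_t^\varepsilon\big([R+\tfrac14,\infty)\big)\ge C^{-1}\varepsilon^pR^{-3}e^{R/(8r)},
\]
whereas $\gamma_t([R,\infty))\le\varepsilon^p$. Every coupling moves the excess mass by at least $1/4$. Therefore
\[
W_p(\mu_t^\varepsilon,\gamma_t)^p\ge4^{-p}\varepsilon^p\big(C^{-1}R^{-3}e^{R/(8r)}-1\big),
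\]
which proves the first claim. It follows that, uniformly for $t\in[1/2,1]$,
\[
\frac{\lambda^\varepsilon(t)}\varepsilon\ge\frac{\exp\big(c_2\sqrt{\log(1/\varepsilon)}\big)}{\log(e/\varepsilon)}\longrightarrow\infty .
\]
Hence $\PP^{u^\varepsilon}(\tau\le1)/\varepsilon\to\infty$, while $\PP^{u^0}(\tau\le1)=0$.
\end{proof}

\section{Conclusion}

The $W_1$ hypothesis of \citet{XYb} cannot be replaced by a $W_p$ hypothesis for any $p>1$, even under uniform ellipticity. For elliptic diffusions with bounded intensities and compact controls, well-posedness survives exactly up to the ratio $p/(p-1)$. With a bounded drift and Assumption~\ref{ass:tangent}, the maximum principle has the same range, while total-variation differentiability can already fail at the endpoint. A positive lower bound on the intensities removes the restriction on the ratio.

Our positive results do not cover state jumps or unbounded controls. Those of Sections~\ref{sec:var} and~\ref{sec:smp} on derivatives and optimality also leave aside Lions derivatives that are merely in $L^q$ along the baseline law.

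\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem[Bergerhausen et~al.(2026)]{BNP}
M.~Bergerhausen, P.~Nikolaev, and D.~J. Pr\"omel.
Non-uniqueness for McKean--Vlasov SDEs with H\"older diffusion coefficients. arXiv:2610.15017, 2026.

\bibitem[Block et~al.(2022)]{BJPR}
A.~Block, Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin.
Rate of convergence of the smoothed empirical Wasserstein distance. Preprint, 2022.

\bibitem[Carmona and Delarue(2018)]{CD}
R.~Carmona and F.~Delarue.
\emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem[Dolbeault et~al.(2009)]{DNS}
J.~Dolbeault, B.~Nazaret, and G.~Savar\'e.
A new class of transport distances between measures. \emph{Calc. Var. Partial Differential Equations}, 34:193--231, 2009.

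\bibitem[El~Jeddaoui(2026)]{ElJ}
H.~El~Jeddaoui.
McKean--Vlasov flights without moments: well-posedness, propagation of chaos and a critical threshold for law-dependent jumps. arXiv:2611.02859, 2026.

\bibitem[Fuhrman et~al.(2026)]{FPR}
M.~Fuhrman, H.~Pham, and S.~Rud\`a.
Optimal control of McKean--Vlasov systems under partial observation and hidden Markov switching. arXiv:2601.09311, 2026.

\bibitem[Goldfeld et~al.(2020)]{GGNP}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy.
Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory}, 66:4368--4391, 2020.

\bibitem[Graham(1992)]{Graham}
C.~Graham.
McKean--Vlasov It\^o--Skorohod equations, and nonlinear diffusions with discrete jump sets. \emph{Stochastic Process. Appl.}, 40:69--82, 1992.

\bibitem[Ledoux(2019)]{Ledoux}
M.~Ledoux.
On optimal matching of Gaussian samples. \emph{J. Math. Sci.}, 238:495--522, 2019.

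\bibitem[Menozzi et~al.(2021)]{MPZ}
S.~Menozzi, A.~Pesce, and X.~Zhang.
Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272:330--369, 2021. arXiv:2006.07158.

\bibitem[Nietert et~al.(2021)]{NGK}
S.~Nietert, Z.~Goldfeld, and K.~Kato.
Smooth $p$-Wasserstein distance: structure, empirical approximation, and statistical applications. In \emph{Proceedings of ICML}, 2021. arXiv:2101.04039.

\bibitem[Nualart(2006)]{Nualart}
D.~Nualart.
\emph{The Malliavin Calculus and Related Topics}. Second edition, Springer, 2006.

\bibitem[Peyre(2018)]{Peyre}
R.~Peyre.
Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem[Pisier(1986)]{Pisier}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

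\bibitem[Sheu(1991)]{Sheu}
S.-J. Sheu.
Some estimates of the transition density of a nondegenerate diffusion Markov process. \emph{Ann. Probab.}, 19:538--561, 1991.

\bibitem[Xiong and Yang(2026a)]{XYa}
J.~Xiong and Y.~Yang.
A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations. arXiv:2606.10844, 2026a.

\bibitem[Xiong and Yang(2026b)]{XYb}
J.~Xiong and Y.~Yang.
Partially observed McKean--Vlasov control with vanishing observation intensities. arXiv:2610.29133, 2026b.

\end{thebibliography}
\end{document}
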